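# How Many Dictionary Functions Explain a Torus in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ManifoldLasso searches a dictionary for $d$ functions that serve as coordinates on a $d$-dimensional data manifold. Its guarantees require an incoherent dictionary. We ask what remains possible if the dictionary is only known to contain coordinates that are isometric up to a strain $\epsilon\in[1/d,1/10]$. We work on the flat torus, with angle-valued functions whose first two derivatives are bounded by $d$, and seek a subset whose Jacobian has full rank on most of the data distribution. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we determine up to constants how many functions a polynomial-time algorithm must select, in the worst case over dictionaries and distributions. Exactly $d$ functions can be found only up to strain of order $\sqrt{\ln\ln d}/(\ln d)^{3/2}$. When $1/\ln d\ll\epsilon\ll1$, the answer is asymptotically $d\ln d$, even for uniform, noiseless data.

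---

Koelle, Zhang, Meilă and Chen (2018) proposed to interpret a learned manifold by choosing its coordinates from a dictionary of meaningful functions. For instance, the configurations of an ethanol molecule lie near a two-dimensional torus, and two torsion angles of the molecule parametrize it. Their algorithm, ManifoldLasso, looks for such functions by a group lasso regression on gradients.

The recovery conditions for ManifoldLasso ask that the gradients of the desired functions be nearly orthogonal to all other gradients in the dictionary. Koelle et al. report that this fails on their molecular data, where the method nevertheless often works. They also argue that their objective favors coordinates that are close to an isometry. One may therefore hope for a better theorem: whenever the dictionary contains $d$ nearly isometric coordinates, an efficient algorithm finds about $d$ functions that explain the manifold.

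We determine how far this hope can be realized on the flat $d$-dimensional torus. The dictionary consists of angles whose first two derivatives are bounded by $d$, and some $d$ of them distort the metric by at most $\epsilon\in[1/d,1/10]$. The selected gradients must span the tangent space on most of the data distribution. Put

$$
\eta=\min\{1,\epsilon\ln d\},\qquad \Psi=\frac{\eta^2\ln d}{\ln(e/\eta)} . \tag{1}
$$

Assume $\mathrm{NP}\neq\mathrm{RP}$. In the worst case over dictionaries and distributions, the least number of functions that a polynomial-time algorithm can guarantee as $d\to\infty$ is of order $d(1+\Psi)$. With $\epsilon_d=\sqrt{\ln\ln d}/(\ln d)^{3/2}$, the main regimes are these.

| Strain of the coordinates in the dictionary | Functions needed in polynomial time |
|---|---|
| $\epsilon\ll\epsilon_d$ | exactly $d$ |
| $\epsilon_d\lesssim\epsilon\lesssim1/\ln d$ | $\Theta(d\Psi)$ |
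| $1/\ln d\ll\epsilon\ll1$ | asymptotically $d\ln d$ |

The lower bound in the last row holds even for uniform data. All the lower bounds apply to algorithms that only try to explain an exponentially small fraction of the distribution, with exponent a power of $d$.

Section 1 formulates the problem, and Section 2 recalls two tools. Section 3 describes the hard dictionaries and two algorithms. Section 4 reviews related work, Section 5 contains the theorems and proofs, and Section 6 concludes.

## 1. Problem formulation and assumptions

The manifold is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $\phi$ is its isometric embedding in $\mathbb R^{2d}$ as a product of circles. The tangent spaces and $\phi$ are known exactly. The dictionary consists of smooth functions $g_1,\dots,g_p:\mathbb T^d\to\mathbb R/\mathbb Z$. For $S\subset[p]$ we write $g_S=(g_j)_{j\in S}$. Vectors carry the Euclidean norm $|\cdot|$, and matrices the operator norm $\|\cdot\|$.

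The *strain* of a set $S$ of size $d$ is $\sup_\xi\|Dg_S(\xi)^TDg_S(\xi)-I_d\|$. An *$\epsilon$-instance* is a dictionary and a probability distribution $P$ on $\mathbb T^d$ such that

- **(A1)** some set $S^*$ of size $d$ has strain at most $\epsilon$;
- **(A2)** $|\nabla g_j|\le d$ and $\|\nabla^2g_j\|\le d$ everywhere, for all $j$.

Throughout, $\epsilon=\epsilon(d)\in[1/d,1/10]$ is rational and computable in time polynomial in $d$. By Lemma 7 below, $g_{S^*}$ is a diffeomorphism. Hence $\phi$ is a smooth function of $g_{S^*}$, and $S^*$ is an explanation in the sense of Koelle et al.

**Coverage.** We evaluate a set $S$ of any size by
$$
\operatorname{cov}(S)=P\{\xi:\operatorname{rank}Dg_S(\xi)=d\}.
$$
By the chain rule and the inverse function theorem, the rank is $d$ at $\xi$ exactly when $\phi$ is a smooth function of $g_S$ near $\xi$. Every explanation thus has coverage one.

**Selectors.** A *selector* is a randomized algorithm that outputs a set $S\subset[p]$ in time polynomial in $p$. It knows $d$, $p$ and $\epsilon$. It may sample from $P$, and it may evaluate the functions and their gradients at any points, to any requested number of bits. It *achieves size $s(d)$ and coverage $\gamma(d)$* if, for all large $d$ and every $\epsilon$-instance, its output satisfies $|S|\le s$ and $\operatorname{cov}(S)\ge\gamma$ with probability at least $1/2$.

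## 2. Label cover and matrix concentration

**Label cover.** An instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. Edge $e$ has left end $a(e)$ and right end $b(e)$. A labeling $\Lambda$ of the vertices *satisfies* $e$ if $\pi_e(\Lambda(a(e)))=\Lambda(b(e))$. The *value* is the largest fraction of edges satisfied by a labeling.

**Lemma 1** (Dinur and Steurer, 2014, Corollary 1.4). *For instances with $N=|E|\ge|\Sigma|$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-8}$.*

The cited result allows any fixed power of the logarithm, so polynomial padding gives this form. If some $\pi_e$ are only partially defined, repeat every edge $n$ times, where $n$ is the instance size, and send the undefined labels of each copy to a new symbol of its own. This adds at most $1/n$ to the value. Repeating edges again ensures $|E|\ge|\Sigma|$.

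**Sums of random matrices.** We use the matrix Chernoff inequality.

**Lemma 2** (Tropp, 2012, Theorem 1.1). *Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. For $\lambda,\mu>0$ put $T=d\,e^{(\lambda-\mu)/R}(\mu/\lambda)^{\lambda/R}$.*

1. *If $\mathbb EY\succeq\mu I$ and $\lambda\le\mu$, then $\Pr\{\lambda_{\min}(Y)\le\lambda\}\le T$.*
2. *If $\mathbb EY\preceq\mu I$ and $\lambda\ge\mu$, then $\Pr\{\lambda_{\max}(Y)\ge\lambda\}\le T$.*

## 3. The spiral dictionary and two selection algorithms

### 3.1 Overview

A map of strain $\epsilon$ can turn by an angle of order $\epsilon$ each time the length scale is halved. Assumption (A2) leaves room for order $\ln d$ halvings, so the map can turn by an angle of order $\eta$.

Our dictionary contains many versions of each coordinate, indexed by labels. Versions with consistent labels turn together and stay nearly orthonormal. Versions with inconsistent labels turn independently. Then $h\approx\eta^{-2}$ coordinates can all become orthogonal to their common diagonal direction, and that direction is lost.

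If $t$ versions of each coordinate are selected, the loss has probability about $h^{-ht}$. The torus offers $d^{\Omega(1)}$ independent chances for it. Avoiding them all requires $t\gtrsim\ln d/(h\ln h)$, which is of order $\Psi$.

The construction starts from a label cover instance as in Lemma 1. It uses a fixed integer $q\ge12$, integers $h,k$, and a real number $\ell$, with
$$
d=N^q,\qquad 1\le k<h\le\ln d,\qquad 15\le\ell\le\tfrac12\ln d. \tag{2}
$$
We always take $N$ larger than a bound depending on $q$.

### 3.2 A slow rotation

For $u\in[h]$, let $Z_u=\{u+1,\dots,u+k\}$, with indices modulo $h$. Each $c\in[h]$ belongs to exactly $k$ of these sets. Let $v=(1,\dots,1)/\sqrt h\in\mathbb R^h$, and let $v_u$ be the indicator of $[h]\setminus Z_u$, scaled to unit length. The angle between $v$ and $v_u$ is
$$
\theta=\arcsin\sqrt{k/h}\le\tfrac\pi2\sqrt{k/h}.
$$
Let $A_u$ be the skew-symmetric generator of the rotation in their plane that takes $v$ to $v_u$. Then
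$$
\|A_u\|=\theta,\qquad (e^{A_u}v)_c=0\quad\text{for all }c\in Z_u. \tag{3}
$$

Let $\psi$ be the smooth step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and equals $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ in between. It satisfies $|\psi'|\le2$.

Tile $\mathbb R^h$ by the cubes of the grid $r\mathbb Z^h$, where $r=N^{-4}$. For $z\in\mathbb R^h$, let $z^\circ$ be the center of its cube, and put $\rho(z)=|z-z^\circ|$. For $s\in[0,1]$ define
$$
\Phi_u(s,z)=z^\circ+e^{s\varphi(z)A_u}(z-z^\circ),\qquad
\varphi(z)=\psi\Big(\frac1\ell\ln\frac r{4\rho(z)}\Big), \tag{4}
$$
with $\varphi=1$ at the centers.

We have $\Phi_u(s,z)=z$ if $s=0$ or $\rho\ge r/4$. Also, $\varphi=1$ wherever $\rho\le\rho_0:=e^{-\ell}r/4$. Hence $\Phi_u$ is smooth, and $\Phi_u(s,z)-z$ is $\mathbb Z^h$-periodic in $z$.

### 3.3 The dictionary

**Tests.** A *test* $\omega$ is generated by the following successive uniform choices.

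1. Choose an edge $e_0\in E$.
2. For each $c\in[h]$, choose an edge $e_c$ with $b(e_c)=b(e_0)$.
3. For each $c\in[h]$, choose an edge $f_c$ with $a(f_c)=a(e_c)$.
4. For each $\sigma\in\Sigma$, choose $u(\sigma)\in[h]$.

Each $e_c$ and each $f_c$ is uniformly distributed on $E$. There are $m=1+2h+|\Sigma|\le2N$ choices, each among at most $N$ options.

Cut the coordinates of $[0,1)^m$ successively into equal intervals, one for each option of the corresponding choice. This partitions the cube into boxes $B_\omega$ of volume $\Pr(\omega)$, with all sides at least $1/N$. For $y\in B_\omega$, let $s_l\in[0,1)$ be the relative position of $y_l$ in the $l$-th side, and put
$$
\chi(y)=\prod_{l=1}^m\psi(8Ns_l)\,\psi\big(8N(1-s_l)\big).
$$
This function vanishes to infinite order on the boundary of every box. It equals one on a sub-box of relative volume $(1-1/(4N))^m\ge1/2$. Its first and second partial derivatives are $O(N^2)$ and $O(N^4)$, so
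$$
|\nabla\chi|=O(N^3),\qquad\|\nabla^2\chi\|=O(N^5). \tag{5}
$$

**One block.** A block is a torus with $m$ *control* coordinates $y$ and $hN$ further coordinates $z_{cf}$, indexed by $(c,f)\in[h]\times E$. When $y\in B_\omega$, we call the $h$ coordinates $z_\omega=(z_{1f_1},\dots,z_{hf_h})$ *active*.

The dictionary of the block contains the control coordinates and one function $g_{cf\tau}$ for each $(c,f,\tau)\in[h]\times E\times\Sigma$. For $y\in B_\omega$, it is given by
$$
g_{cf\tau}(y,z)=
\begin{cases}
\big[\Phi_{u(\pi_{e_c}(\tau))}(\chi(y),z_\omega)\big]_c&\text{if }f=f_c,\\[2pt]
z_{cf}&\text{otherwise.}
\end{cases} \tag{6}
$$
The difference $g_{cf\tau}-z_{cf}$ is periodic in $z$ and vanishes to infinite order on the boundaries of the boxes. So $g_{cf\tau}$ is a smooth angle-valued function.

**The whole torus.** Split the coordinates of $\mathbb T^d$ into
$$
K=\Big\lfloor\frac d{hN+m}\Big\rfloor\ge\frac d{(h+3)N} \tag{7}
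$$
blocks and a remainder. Give each block the dictionary above, and add the remaining coordinate functions. Then $p\le d^2$. Values and gradients can be computed in polynomial time, since the test $\omega$ can be read off from $y$.

**Data distributions.** The *core* of a block is the open set where $y$ is interior to $\{\chi=1\}$ and $\rho(z_\omega)<\rho_0$. A ball of radius $\rho_0$ in $\mathbb R^h$ contains a cube of side $2\rho_0/\sqrt h$. Under the uniform distribution, the core therefore has probability
$$
\kappa_0\ge\tfrac12(2\sqrt h)^{-h}e^{-h\ell}. \tag{8}
$$
This probability is the same conditionally on each test.

We use two distributions $P$. In both, the blocks are independent and the remainder is uniform. In the *uniform* distribution, each block is uniform. In the *tilted* distribution, each block follows the equal mixture of the uniform law and the uniform law on the core.

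Both have positive bounded densities and can be sampled in polynomial time, with negligible error. In both, the test of a block has the law described above and is independent of the core event. We write $\kappa$ for the probability of that event. It equals $\kappa_0$ in the uniform case and is at least $1/2$ in the tilted case.

### 3.4 The selection algorithms

Both algorithms draw $n=\lceil d^2\ln p\rceil$ points $\xi_i$ from $P$ and compute $x_{ij}=\nabla g_j(\xi_i)$. They solve a semidefinite feasibility problem and then sample from its solution. The output is the set of indices drawn.

> **FrameRound**
> 1. Keep the indices $j$ with $|x_{ij}|^2\le1+2\epsilon$ for all $i$.
> 2. Find a probability vector $w$ on them with $d\sum_jw_jx_{ij}x_{ij}^T\succeq(1-2\epsilon)I$ for all $i$.
> 3. Draw $td$ independent indices from $w$, where $t=\lceil(\ln d+2\ln\ln d)/(1-4\epsilon)\rceil$.

The second algorithm applies when $\zeta:=60\,\epsilon\ln d$ is at most $1/11$.

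> **AxisRound**
> 1. Keep $j$ if some signed standard basis vector $\bar x_j$ satisfies $|x_{ij}-\bar x_j|\le\zeta$ for all $i$. Sort these indices into $d$ classes by the axis of $\bar x_j$, and put $\delta_{ij}=x_{ij}-\bar x_j$.
> 2. Find weights $w_j\ge0$, summing to one on each class, with $\sum_jw_j\delta_{ij}\delta_{ij}^T\preceq\zeta^2I$ for all $i$.
> 3. Draw $t=\lceil8\zeta^2\ln d/\ln(1/\zeta)\rceil$ independent indices from each class, according to $w$.

## 4. Related work

The closest results are sufficient conditions for recovery. Koelle et al. (2018) give incoherence conditions for ManifoldLasso. They also formulate a combinatorial basis pursuit over supports of size $d$, regard it as intractable, and suggest pruning the dictionary before solving it. Zhang, Koelle and Meilă (2023) prove consistency of the tangent space variant under incoherence and uniqueness of the support. Koelle and Meilă (2024) study a convex method for selecting nearly orthonormal gradients at one point. Otto and Rowley (2019, 2021) select immersing and embedding coordinates greedily, and their later paper derives guarantees from submodular covering (Wolsey, 1982). We know of no earlier computational lower bound for dictionaries that contain nearly isometric coordinates.

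Sparse linear regression is hard in general (Natarajan, 1995), with relaxed sparsity (Foster, Karloff and Thaler, 2015), and under small constant coherence (Çivril, 2017). There the difficulty lies in a single linear system. Here any basis solves the system at one data point, and the difficulty comes from using the same functions everywhere.

Our reduction follows the scheme developed for set cover by Lund and Yannakakis (1994), Feige (1998) and Dinur and Steurer (2014). The choices $u(\sigma)$ play the role of Feige's partition systems, and decoding lists into labelings is standard. Set cover alone does not give our results. It is the case $d=1$ of the rank problem without (A1), and in that dimension (A1) makes the problem trivial. The new step is to make a solution of size exactly $d$ into a nearly isometric diffeomorphism, at the least possible strain.

The slow rotation (4) is a logarithmic spiral, as in John's (1961) work on rotation and strain. Matoušková (2002) and Kalton (2003) studied how the distance from a near-isometry to an isometry grows with dimension, and Kalton obtained the sharp order $\epsilon\ln d$ on the ball. Lemma 7 is an elementary variant of these rigidity results. The sampling step of FrameRound is the familiar one of Rudelson (1999) and Spielman and Srivastava (2011).

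## 5. Theoretical results

### 5.1 Lower bounds

We first check that a satisfying labeling gives nearly isometric coordinates.

**Lemma 3.** *The dictionary of Section 3.3 satisfies (A2). If the label cover instance has value one, it satisfies (A1) with strain at most $11\sqrt{k/h}/\ell$.*

**Proof.** Fix a box $B_\omega$ and $u\in[h]$, and consider the map
$$
F(y,z_\omega)=\big(y,\Phi_u(\chi(y),z_\omega)\big).
$$
It is the identity where $\rho\ge r/4$, so assume $\rho<r/4$. Put $\beta=\chi\varphi$. We have $|\nabla\varphi|\le2/(\ell\rho)$ and $\|\nabla^2\varphi\|=O(\rho^{-2})$, and both vanish for $\rho\le\rho_0$. By (2) and (5),
$$
\rho|\nabla\beta|\le2/\ell+O(1/N)\le3/\ell .
$$

Differentiating (4) gives $DF=Q+W$. Here $Q=\operatorname{diag}(I,e^{\beta A_u})$ is orthogonal. The only nonzero rows of $W$ are those of $A_ue^{\beta A_u}(z_\omega-z_\omega^\circ)\nabla\beta^T$, so $\|W\|\le3\theta/\ell$. Since $\ell\ge15\ge9\theta$,
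$$
\|DF^TDF-I\|\le2\|W\|+\|W\|^2\le7\theta/\ell\le11\sqrt{k/h}/\ell. \tag{9}
$$

Differentiating again bounds the Hessian of each component of $F$ by
$$
O\big(|\nabla\beta|+\rho|\nabla\beta|^2+\rho\|\nabla^2\beta\|\big)=O(N^5+1/\rho_0)=O(N^5+N^4\sqrt d).
$$
This is $o(d)$ because $q\ge12$. On each box, every dictionary function is a coordinate or a component of such a map $F$. This proves (A2).

Now let $\Lambda$ satisfy every edge. In each block, select the control coordinates and the functions $g_{cf\tau}$ with $\tau=\Lambda(a(f))$. Together with the remainder, these are $d$ functions. For every test and every $c$,
$$
\pi_{e_c}\big(\Lambda(a(f_c))\big)=\pi_{e_c}\big(\Lambda(a(e_c))\big)=\Lambda(b(e_0)).
$$
So on $B_\omega$ all $h$ active functions use the same $\Phi_u$, with $u=u(\Lambda(b(e_0)))$. The selected map is $F$ on the control and active coordinates, and the identity on the others. Its Jacobian is block diagonal, and (9) bounds its strain. ∎

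Next we turn a set $S$ into labelings. In a given block, let $L_{cf}$ be the set of labels $\tau$ for which $g_{cf\tau}$ is selected. For $c\ne c'$, define a random labeling by independent uniform choices.

- A left vertex $a$ chooses an edge $f$ at $a$, and takes a label in $L_{cf}$.
- A right vertex $b$ chooses an edge $e'$ at $b$, an edge $f'$ at $a(e')$, and a label $\tau'\in L_{c'f'}$. It takes the label $\pi_{e'}(\tau')$.

If a list is empty, a fixed default label is used. Let $\nu(S)$ be the expected fraction of satisfied edges, maximized over blocks and pairs $c\neq c'$. It is computable in polynomial time, and it never exceeds the value of the instance.

**Lemma 4.** *Let $0<t\le\ln d$. If $|S|\le td$ and $\nu(S)\le(\ln N)^{-8}$, then*
$$
\operatorname{cov}(S)\le\exp\Big\{-\kappa\,d^{1-2/q}\,(k/h)^{(h+5)t}\Big\}. \tag{10}
$$

**Proof.** *Many blocks have short lists.* In each block put $M(\omega)=\sum_c|L_{cf_c}|$. Since each $f_c$ is uniform, $\mathbb EM=N^{-1}\sum_{c,f}|L_{cf}|$. By (7), the average of $\mathbb EM$ over blocks is at most $td/(KN)\le(h+3)t$.

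By Markov's inequality, at least $K/(h+4)$ blocks have $\mathbb EM\le(h+4)t$. Fix such a block and put $M_0=(h+5)t$. Markov's inequality again gives
$$
\Pr\{M\le M_0\}\ge\frac1{h+5}. \tag{11}
$$

*Short lists rarely agree.* Put $\Gamma_c=\pi_{e_c}(L_{cf_c})$. Consider the random labeling for $c\ne c'$, and a uniform edge $e$. Let $f$ and $(e',f')$ be the edges chosen at the two ends of $e$. Then $(e,f,e',f')$ has the law of $(e_c,f_c,e_{c'},f_{c'})$.

If the two lists have size at most $M_0$ and their projections meet, then $e$ is satisfied with conditional probability at least $M_0^{-2}$. Hence
$$
\Pr\{M\le M_0,\ \Gamma_c\cap\Gamma_{c'}\ne\emptyset\}\le M_0^2\,\nu(S).
$$
The sum over pairs is at most $h^2M_0^2(\ln N)^{-8}$. Since $h,t\le q\ln N$, this is at most $1/(2(h+5))$ for large $N$. Combining with (11), we find that with probability at least $1/(2(h+5))$ the sets $\Gamma_c$ are disjoint and have total size at most $M_0$.

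*Disjoint lists can lose a direction.* Condition on edges for which this happens. The values $u(\sigma)$ are still independent and uniform. So with probability at least $(k/h)^{M_0}$,
$$
c\in Z_{u(\sigma)}\quad\text{for every }c\in[h]\text{ and every }\sigma\in\Gamma_c. \tag{12}
$$
Independently, the block lies in its core with probability $\kappa$.

Suppose both events occur. Let $\tilde v$ be the tangent vector equal to $v$ on the active coordinates of this block and to zero elsewhere. In the core, the derivative of $g_{cf_c\tau}$ along $\tilde v$ is $(e^{A_u}v)_c$, with $u=u(\pi_{e_c}(\tau))$. By (3) and (12), it vanishes for every selected $\tau$. All other dictionary functions are locally independent of these active coordinates. Therefore $Dg_S\,\tilde v=0$.

These events are independent across blocks. At least $K/(h+4)$ of them have probability at least $\kappa(k/h)^{M_0}/(2(h+5))$. Using (7),
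$$
\operatorname{cov}(S)\le\exp\Big\{-\frac{\kappa\,d\,(k/h)^{M_0}}{2(h+5)^3N}\Big\}.
$$
Finally, $2(h+5)^3N\le N^2=d^{2/q}$ for large $N$. ∎

We can now prove the main result.

**Theorem 5 (Lower bounds).** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider selectors for $\epsilon$-instances as in Section 1.*

1. *There is an absolute constant $c_1>0$ such that no selector achieves size $c_1d\,\Psi$ and coverage $\exp(-\sqrt d)$. This holds even if $P$ has a positive bounded density.*
2. *For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. If $\epsilon\ge C_\alpha/\ln d$ for all large $d$, no selector achieves size $(1-\alpha)\,d\ln d$ and coverage $\exp(-d^{\alpha/2})$. This holds even if $P$ is uniform.*

**Proof.** Write the stated size as $td$ and the stated coverage as $\gamma$. We will choose parameters satisfying (2) so that the strain in Lemma 3 is at most $\epsilon$ and the bound (10) is less than $\gamma$.

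Given such parameters, suppose the selector exists. From a label cover instance, build the dictionary and run the selector within its time bound. Accept if it outputs a set with $\nu(S)>(\ln N)^{-8}$. An instance of value at most $(\ln N)^{-8}$ is never accepted.

An instance of value one gives an $\epsilon$-instance, by Lemma 3. With probability at least $1/2-o(1)$, the output then has $|S|\le td$ and $\operatorname{cov}(S)\ge\gamma$. Lemma 4 forces $\nu(S)>(\ln N)^{-8}$, so we accept. By Lemma 1, this implies $\mathrm{NP}=\mathrm{RP}$.

*Parameters for part 1.* Use the tilted distribution, with $q=12$, $k=1$ and $\ell=\frac12\ln d$. Let $h$ be an integer between $(22/\eta)^2$ and $(23/\eta)^2$. The strain is at most
$$
\frac{22}{\sqrt h\,\ln d}\le\frac\eta{\ln d}\le\epsilon .
$$
For an absolute constant $C_0$,
$$
(h+5)\ln h\le C_0\,\eta^{-2}\ln(e/\eta)=C_0\ln d/\Psi .
$$
Take $c_1=1/(4C_0)$ and $t=c_1\Psi$, so that $(h+5)\,t\ln h\le\frac14\ln d$.

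If $t<1$ for infinitely many $d$, there is nothing to prove, since fewer than $d$ functions have coverage zero. Otherwise the last inequality gives $h,t\le\ln d$ for large $d$. The bound (10) is then at most
$$
\exp\big(-\tfrac12d^{1-1/6-1/4}\big)<\exp(-\sqrt d).
$$

*Parameters for part 2.* Use the uniform distribution. Fix integers $h\ge1+48/\alpha$ and $q\ge16/\alpha$, and put
$$
k=h-1,\qquad \ell=\frac{\alpha\ln d}{8h},\qquad t=(1-\alpha)\ln d .
$$
The strain is at most $11/\ell=C_\alpha/\ln d$, where $C_\alpha=88h/\alpha$. By (8), $\kappa\ge\frac12(2\sqrt h)^{-h}d^{-\alpha/8}$. Moreover, $d^{-2/q}\ge d^{-\alpha/8}$ and
$$
(1-1/h)^{(h+5)t}\ge\exp\Big(-\frac{h+5}{h-1}\,t\Big)\ge d^{-(1-\alpha)-\alpha/8}.
$$
The bound (10) is thus at most $\exp\big(-\frac12(2\sqrt h)^{-h}d^{5\alpha/8}\big)$. For large $d$, this is less than $\exp(-d^{\alpha/2})$. ∎

The lower bounds do not depend on the use of angles. Formula (6) also defines real-valued functions on the cube $(0,1)^d$, and the map selected in Lemma 3 is a diffeomorphism of that cube. The same proof applies there, with $\phi$ the identity.

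We next consider the basis pursuit constraints of Koelle et al. For sample points $\xi_1,\dots,\xi_n$ and a support $S$, they ask for coefficients $\beta_{ijl}$ with
$$
\nabla\phi_l(\xi_i)=\sum_{j\in S}\beta_{ijl}\,\nabla g_j(\xi_i)\quad\text{for all }i,l. \tag{13}
$$

**Corollary 6 (Basis pursuit).** *Give the selector $n$ independent points from $P$, where $d\le n\le d^{O(1)}$. Both parts of Theorem 5 remain true when the coverage requirement is replaced by feasibility of (13).*

**Proof.** Since $D\phi$ has rank $d$, (13) is feasible exactly when $Dg_S$ has rank $d$ at every sample point. Consider the sets $S$ with $|S|\le td$ and $\nu(S)\le(\ln N)^{-8}$. There are at most $(p+1)^{td}=\exp(O(d\ln^2d))$ of them.

Each is feasible with probability at most $\gamma^n\le\exp(-d^{1+b})$, where $b=1/2$ in part 1 and $b=\alpha/2$ in part 2. So with probability $1-o(1)$ none is feasible. A feasible output of size at most $td$ then has $\nu(S)>(\ln N)^{-8}$, and the same reduction applies. ∎

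### 5.2 Matching upper bounds

The next lemma shows that, under (A2), the spirals above turn as far as their strain allows, up to a constant factor.

**Lemma 7.** *Assume (A1), (A2) and $d\ge3$. Then $g_{S^*}$ is a diffeomorphism of $\mathbb T^d$, and there is a signed permutation matrix $\Pi$ such that*
$$
\|Dg_{S^*}(\xi)-\Pi\|\le30\,\epsilon\ln d\quad\text{for all }\xi .
$$

**Proof.** Lift $g_{S^*}$ to $G:\mathbb R^d\to\mathbb R^d$. There is an integer matrix $\Pi$ such that $G(x)-\Pi x$ is $\mathbb Z^d$-periodic. Since $DG$ has a uniformly bounded inverse, Hadamard's global inverse theorem shows that $G$ is a diffeomorphism. The mean value inequality for $G$ and $G^{-1}$ gives
$$
(1-\epsilon)|x-x'|^2\le|G(x)-G(x')|^2\le(1+\epsilon)|x-x'|^2. \tag{14}
$$
Apply (14) with $x-x'\in\mathbb Z^d$. Each column of $\Pi$ is then an integer vector of length one, and no two columns agree up to sign. So $\Pi$ is a signed permutation, and $g_{S^*}$ is a diffeomorphism.

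Fix $x$ and put $H(y)=G(x+y)-G(x)$. Polarization and (14) give
$$
\big|\langle H(\pm y),H(w)\rangle\mp\langle y,w\rangle\big|\le\tfrac\epsilon2\big(|y|^2+|w|^2+|y\mp w|^2\big).
$$
Adding the two inequalities,
$$
\langle H(y)+H(-y),H(w)\rangle\le2\epsilon\,(|y|^2+|w|^2).
$$
Since $H$ is onto, we may choose $H(w)$ of length $|y|$ in the direction of $H(y)+H(-y)$. Then $|w|^2\le2|y|^2$, and hence
$$
|G(x+y)+G(x-y)-2G(x)|\le6\epsilon|y|\quad\text{for all }x,y. \tag{15}
$$

For a unit vector $v$, put $\Delta_s=(G(x+sv)-G(x))/s$. We compare $DG(x)v$ with $\Pi v$ in three steps.

- For $s=d^{-3}$, (A2) gives $|\Delta_s-DG(x)v|\le sd^{3/2}/2\le\epsilon$.
- For every $s>0$, (15) at the point $x+sv$ gives $|\Delta_{2s}-\Delta_s|\le3\epsilon$.
- The map $G(x)-\Pi x$ is periodic and $3$-Lipschitz. So for $s\ge d^2$ we have $|\Delta_s-\Pi v|\le3\sqrt d/(2s)\le\epsilon$.

It takes $\lceil5\log_2d\rceil$ doublings to pass from $d^{-3}$ to at least $d^2$. Therefore
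$$
|DG(x)v-\Pi v|\le\big(2+3\lceil5\log_2d\rceil\big)\epsilon\le30\,\epsilon\ln d.\qquad∎
$$

**Theorem 8 (Upper bounds).** *For each bound below, there is a selector whose output on every $\epsilon$-instance satisfies that bound and has coverage $1-o(1)$, with probability $1-o(1)$ as $d\to\infty$.*

1. *$|S|\le d\lceil C_1\Psi\rceil$, where $C_1$ is an absolute constant.*
2. *$|S|\le(1+o(1))\,d\ln d/(1-4\epsilon)$.*

**Proof.** *Running time.* In FrameRound, the set $S^*$ passes Step 1, and the uniform distribution on $S^*$ satisfies Step 2. Both hold with slack $\epsilon$.

In AxisRound, Lemma 7 shows that $S^*$ has one member in each class, and that $\sum_{j\in S^*}\delta_{ij}\delta_{ij}^T\preceq(\zeta/2)^2I$. Its indicator therefore satisfies Step 2 with slack $3\zeta^2/4$.

All these slacks are at least $d^{-O(1)}$. Steps 1 and 2 can thus be carried out in polynomial time from approximate gradients, using the ellipsoid method. Indices that are borderline in Step 1 may be discarded.

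*Rank at one sample point.* Fix the sample, the weights $w$, and an index $i$. In FrameRound, let $Y$ be the sum of $x_{ij}x_{ij}^T$ over the draws. Apply Lemma 2 with $R=\lambda=1+2\epsilon$ and $\mu=(1-2\epsilon)t$. Since $(1-4\epsilon)t\le\mu/R\le t$,
$$
\Pr\{\lambda_{\min}(Y)\le1\}\le d\,t\,e^{1-(1-4\epsilon)t}=O(1/\ln d).
$$

In AxisRound, let $Y$ be the sum of $\delta_{ij}\delta_{ij}^T$ over the draws. Apply Lemma 2 with $R=\zeta^2$, $\mu=t\zeta^2$ and $\lambda=t/4$. Since $4e\zeta\le1$,
$$
\Pr\{\lambda_{\max}(Y)\ge t/4\}\le d\,(4e\zeta^2)^{t/(4\zeta^2)}\le d\,\zeta^{t/(4\zeta^2)}\le1/d .
$$
The matrix with rows $\bar x_j$, one for each draw, has all singular values equal to $\sqrt t$. Outside the event above, the matrix with rows $x_{ij}$ differs from it by at most $\sqrt t/2$ in norm. It therefore has rank $d$.

*Coverage.* For either algorithm, Markov's inequality shows that with probability $1-o(1)$ the rank is $d$ at a fraction $1-o(1)$ of the sample points. There are at most $(p+1)^{O(d\ln d)}$ possible outputs, and $n\ge d^2\ln p$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the empirical coverage of every such set is within $o(1)$ of its coverage.

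*Size.* FrameRound gives part 2. For part 1, first suppose $\zeta\le1/11$. Then $\zeta=60\eta$ and $\ln(e/\eta)\le4\ln(1/\zeta)$, so AxisRound has $t\le\lceil C_1\Psi\rceil$. If $\zeta>1/11$, then $\eta\ge1/660$ and $\Psi$ is of order $\ln d$. In that case FrameRound suffices. ∎

### 5.3 Discussion of the thresholds

Take $\epsilon=b\sqrt{\ln\ln d}/(\ln d)^{3/2}$ with $b$ fixed. Then (1) gives $\Psi\to2b^2$. For small $b$, Theorem 8 returns exactly $d$ functions, however coherent the dictionary is. For large $b$, Theorem 5 rules this out unless $\mathrm{NP}=\mathrm{RP}$.

Part 2 of Theorem 5 is sharp in two respects. Its leading constant is attained by FrameRound whenever $\epsilon\to0$. Its hypothesis on the strain has the right order, because $\epsilon\ln d\to0$ implies $\Psi=o(\ln d)$.

In the hard instances there is no noise, and every dictionary gradient has length within $\epsilon$ of one. The gradients of $S^*$ are nearly orthonormal everywhere. Unless $\mathrm{NP}=\mathrm{RP}$, these favorable conditions cannot replace incoherence above the first threshold, for any polynomial-time method.

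The bounds also limit the pruning stage proposed by Koelle et al. A pruned dictionary that still contains an explanation has coverage one. Under the hypotheses of part 2, no polynomial-time pruning rule can guarantee to keep an explanation among $(1-\alpha)d\ln d$ functions.

## 6. Conclusion

On the flat torus, under (A1), (A2) and $\mathrm{NP}\ne\mathrm{RP}$, efficient coordinate selection needs $\Theta(d(1+\Psi))$ functions in the worst case. The overhead is governed by one geometric quantity, the angle $\eta$ through which a nearly isometric map can turn.

These results are asymptotic in $d$, and for fixed $d$ exhaustive search takes polynomial time. They concern the rank criterion used by gradient-based methods. The lower bounds do not exclude approximate reconstruction of $\phi$ from function values, and the upper bounds do not give global injectivity.

Two questions remain open. One is whether part 1 of Theorem 5 holds for uniform data. The other is whether the lower bounds persist when the explanation of size $d$ is promised to be unique.
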